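# Tight Expected Sample Complexity of Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The expected sample complexity of a bandit algorithm is the expected number of rounds, over an infinite horizon, in which its sampling distribution is more than $\epsilon$-suboptimal. Sukenik and Merlis (2026) bounded it for Thompson sampling with normal priors, obtaining $O(K^3/\epsilon^2)$ in the worst case, and left the dependence on the number of arms $K$ open. We show that the worst-case rate of this algorithm is $\Theta(K\ln K/\epsilon^2)$. Our upper bound improves theirs by a factor of order at least $K$ on every instance and for every $\epsilon$. It is also tight on each instance once $\epsilon$ is below an explicit threshold. With the gaps $\Delta_a$ sorted increasingly, the expected sample complexity is then $\sum_{a:\Delta_a>0}\big(\frac1{\epsilon\Delta_a}+\frac{\ln a}{\Delta_a^2}\big)$ up to universal constants. Thompson sampling therefore matches the known lower bound for consistent uniform algorithms as $\epsilon\downarrow0$, with no factor of $K$ or $\ln(1/\epsilon)$. Finally, we show that above the threshold, many optimal arms can produce a further term of order $\epsilon^{-2/3}$.

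## 1 Introduction

A randomized bandit algorithm selects a distribution over the arms in every round. Sukenik and Merlis (2026) proposed to evaluate it by $\mathbb E[N_\epsilon]$, the expected number of rounds in which this distribution is more than $\epsilon$-suboptimal. They call an algorithm uniformly approximately correct in expectation (U-ACE) if this number is finite for all $\epsilon>0$. Their main result on such algorithms is that Thompson sampling (TS) with normal priors satisfies

$$
\mathbb E[N_\epsilon]=O\Big(\frac K\epsilon\sum_{a:\Delta_a\ge\epsilon/K}\frac1{\Delta_a}\ln\frac{3K\Delta_a}{\epsilon}\Big)=O\Big(\frac{K^3}{\epsilon^2}\Big).\tag{1}
$$

They also prove two lower bounds. Every algorithm has $\mathbb E[N_\epsilon]=\Omega(K/\epsilon^2)$ on some instance when $\epsilon\le1/24$. Every algorithm that is consistent and U-ACE over Bernoulli bandits satisfies, on each such instance with means in $[1/4,3/4]$,

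$$
\limsup_{\epsilon\downarrow0}\ \epsilon\,\mathbb E[N_\epsilon]\ge\sum_{a:\Delta_a>0}\frac3{8\Delta_a}.\tag{2}
$$

This leaves a gap of $K^2$ in the worst case, and a gap of order $K\ln(K/\epsilon)$ on a fixed instance.

We determine how much of each gap is due to the algorithm. In the worst case, TS loses exactly a factor of order $\ln K$. On a fixed instance, as $\epsilon\downarrow0$, it loses only a universal constant. Both conclusions follow from non-asymptotic upper and lower bounds for the unmodified algorithm, with arbitrary rewards in $[0,1]$ and any number of optimal arms. We also prove that adding optimal arms can increase $\mathbb E[N_\epsilon]$ by an unbounded factor. Sukenik and Merlis observed an increase in finite-horizon simulations.

## 2 Related Work

The sample complexity of exploration is due to Kakade (2003). Uniform-PAC (Dann et al., 2017) and uniform last-iterate guarantees (Liu et al., 2024) control all accuracy levels at once. They allow a failure event of fixed probability, so they do not bound $\mathbb E[N_\epsilon]$. To our knowledge, (1) is the only earlier bound on this quantity for TS (Thompson, 1933).

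Agrawal and Goyal (2017) showed that the worst-case regret of TS with normal priors is $\Theta(\sqrt{KT\ln K})$. Their lower bound already indicates that a factor $\ln K$ must appear in our problem. Jin et al. (2021) removed that factor from the regret by modifying the algorithm. Regret upper bounds do not control $\mathbb E[N_\epsilon]$, which can be infinite for an algorithm with logarithmic regret. We use the device of Agrawal and Goyal that charges rounds with low posterior samples to the pulls of a fixed arm.

Fan and Glynn (2022) proved limit theorems for the pull counts of TS by studying the waiting times between pulls. They write the exponent of the selection probability as a random walk plus a quadratic remainder, in the manner of nonlinear renewal theory (Woodroofe, 1982). We use this expansion too. Han (2026) obtained the asymptotic pull counts with several optimal arms. Those results concern a fixed instance and a growing horizon, whereas we need bounds on the sampling probabilities that are uniform over instances.

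## 3 Setting

### 3.1 Multi-Armed Bandits

There are $K\ge2$ arms. The rewards $X_{a,1},X_{a,2},\dots$ of arm $a$ are i.i.d. in $[0,1]$ with mean $\mu_a$, independently across arms. Let $\mu^*=\max_a\mu_a$ and $\Delta_a=\mu^*-\mu_a$. For the analysis, label the arms so that
$$0=\Delta_1\le\Delta_2\le\dots\le\Delta_K .$$
Write $A_t$ for the arm pulled in round $t$, and $n_t(a)$ for the number of pulls of $a$ before round $t$. The history $\mathcal F_{t-1}$ consists of the earlier actions and rewards.

### 3.2 Thompson Sampling and Expected Sample Complexity

Let $\hat\mu_{a,n}=\frac1{n+1}\sum_{i\le n}X_{a,i}$. In round $t$, TS draws independent samples
$$\theta_t(a)\sim\mathcal N\Big(\hat\mu_{a,n_t(a)},\frac1{n_t(a)+1}\Big)$$
and pulls the arm with the largest one. This is the algorithm analyzed in (1). Its policy, policy gap and sample complexity are
$$
\pi_t(a)=\Pr(A_t=a\mid\mathcal F_{t-1}),\qquad \Delta_{\pi_t}=\sum_a\pi_t(a)\Delta_a,\qquad N_\epsilon=\sum_{t\ge1}\mathbf 1\{\Delta_{\pi_t}>\epsilon\}.
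$$
Given an index $m\in\{1,\dots,K-1\}$ with $\Delta_{m+1}>0$, define
$$
H_1=\sum_{a>m}\frac1{\Delta_a},\qquad H_2=\sum_{a>m}\frac1{\Delta_a^2},\qquad H_{\log}=\sum_{a>m}\frac{\ln a}{\Delta_a^2}.
$$
The letters $c,C$ denote positive universal constants that may change between occurrences. The constants in $O$, $\Omega$ and $\Theta$ are universal as well.

## 4 Expected Sample Complexity of Thompson Sampling

### 4.1 Upper Bound

**Theorem 1.** *Fix any instance and any $\epsilon>0$, and let $m=\#\{a:\Delta_a\le\epsilon/2\}$. If $m=K$, then $N_\epsilon=0$. Otherwise,*
$$
\mathbb E[N_\epsilon]\le C\left(\frac{H_1}\epsilon+H_{\log}+\ln(m)\cdot\min\Big\{\frac{H_1}\epsilon,\ m^{1/3}\Big(\frac{H_2}\epsilon\Big)^{2/3}\Big\}\right).
$$

*Proof sketch* (full proof in Appendix B). Fix a time scale $T\ge4H_1/\epsilon$. For each arm $a>m$, we define a pull count $\rho_a$ as the first passage time of a random walk built from its rewards. Once the arm has been pulled $\rho_a$ times, the total excess of $\pi_t(a)$ over $1/(T\Delta_a^2)$ has expectation $O(1/\Delta_a^2)$.

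We then construct one stopping time, of mean $O(T+H_{\log})$, by which the arms have nearly reached their counts $\rho_a$. All earlier rounds are charged to $N_\epsilon$. Later rounds are controlled by applying Markov's inequality once, to the sum of the excesses. Most pulls of each arm precede the stopping time and are never multiplied by $1/\epsilon$, which is what removes the logarithm in (1). ∎

Since $\Delta_a>\epsilon/2$ for $a>m$, we have $H_{\log}\le2H_1\ln(K)/\epsilon$ and $H_1\le2K/\epsilon$. This gives a simpler form.

**Corollary 1.** *For every instance and every $\epsilon>0$,*
$$
\mathbb E[N_\epsilon]=O\Big(\frac{\ln K}\epsilon\sum_{a:\Delta_a>\epsilon/2}\frac1{\Delta_a}\Big)=O\Big(\frac{K\ln K}{\epsilon^2}\Big).
$$

The instance-dependent expression in (1) is at least $K$ times the one above.

### 4.2 Lower Bounds

**Theorem 2.** *There is a universal $c_0\in(0,1/4]$ such that, for every instance, every $m\in\{1,\dots,K-1\}$ and every $0<\epsilon\le c_0\Delta_{m+1}/(m\ln^3(em))$,*
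$$
\mathbb E[N_\epsilon]\ge c\Big(\frac{H_1}\epsilon+H_{\log}\Big).
$$

*Proof sketch* (full proof in Appendix C.1). Use the stopping times above at two scales, $T$ and $\Lambda T=H_1/\epsilon$. Between them, the arms $a>m$ incur expected regret at least $(\ln\Lambda-C)H_1$. Rounds with gap at most $\epsilon$ explain only $O(H_1)$ of it, and so does the excess over $H_1/T$. For a large constant $\Lambda$, the remainder requires $T$ rounds with gap above $\epsilon$. For the term $H_{\log}$, we count the pulls made before an earlier stopping time, and show that few rounds before that time are $\epsilon$-optimal. ∎

**Corollary 2 (every instance).** *If there are exactly $m<K$ optimal arms and $0<\epsilon\le c_0\Delta_{m+1}/(m\ln^3(em))$, then*
$$
\mathbb E[N_\epsilon]=\Theta\Big(\sum_{a>m}\Big(\frac1{\epsilon\Delta_a}+\frac{\ln a}{\Delta_a^2}\Big)\Big).
$$

*Proof.* The index $m$ is the one in Theorem 1. Since $H_2\le H_1/\Delta_{m+1}$ and $1/\Delta_{m+1}\le H_1$,
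$$\frac{m\ln^3(m)H_2^2}{\epsilon^2}\le\frac{H_1^2}{\Delta_{m+1}\epsilon^3}\le\frac{H_1^3}{\epsilon^3}.$$
So the last term of Theorem 1 is at most $H_1/\epsilon$. Theorem 2 gives the lower bound. ∎

With a unique optimal arm, the condition is just $\epsilon\le c_0\Delta_2$. On every instance, the corollary gives $\limsup_{\epsilon\downarrow0}\epsilon\,\mathbb E[N_\epsilon]\le C\sum_{\Delta_a>0}1/\Delta_a$, which matches (2) up to a universal constant.

**Corollary 3 (worst case).** *For $K\ge2$ and $0<\epsilon\le c_0$, the supremum of $\mathbb E[N_\epsilon]$ over $K$-armed instances is $\Theta(K\ln K/\epsilon^2)$.*

*Proof.* Corollary 1 gives the upper bound. For the lower bound, apply Theorem 2 with $m=1$ and all other gaps equal to $\epsilon/c_0$, so that $H_{\log}=c_0^2\ln(K!)/\epsilon^2$. ∎

### 4.3 Many Optimal Arms

The last term of Theorem 1 is also necessary.

**Proposition 1.** *Suppose that $m$ arms always return $1$ and one further arm always returns $0$. For all sufficiently large $m$ and all $\epsilon$ with $\frac1{m\ln^3m}\le\epsilon\le\frac1{m(\ln\ln m)^5}$,*
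$$
\mathbb E[N_\epsilon]=\Theta\big(m^{1/3}\ln(m)\,\epsilon^{-2/3}\big).
$$

The proof is in Appendix C.2. With many optimal arms, the largest posterior sample stays above $\mu^*$ and decreases slowly. The suboptimal arm is pulled again each time this level drops, which keeps its selection probability high for longer.

With a single optimal arm, the same instance has $\mathbb E[N_\epsilon]=O(1/\epsilon)$. Adding optimal arms can thus multiply the expected sample complexity by order $\ln m/(\ln\ln m)^{5/3}$. The proposition also shows that the factor $m\ln^3(em)$ in Corollary 2 cannot be replaced by one of smaller order.

## 5 Conclusions and Future Work

We determined the expected sample complexity of TS with normal priors up to universal constants, both in the worst case and on every instance for $\epsilon$ below an explicit threshold. In particular, this algorithm cannot attain the rate $K/\epsilon^2$.

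Above the threshold, we have not shown that Theorem 1 is tight on every instance, and a formula covering that whole range would be of interest. Another question is whether analogous bounds hold for Beta priors, with divergences in place of squared gaps.

## References

- S. Agrawal and N. Goyal. Near-optimal regret bounds for Thompson sampling. *Journal of the ACM*, 64(5), 2017.
- C. Dann, T. Lattimore and E. Brunskill. Unifying PAC and regret: Uniform PAC bounds for episodic reinforcement learning. arXiv:1703.07710, 2017.
- L. Fan and P. W. Glynn. The typical behavior of bandit algorithms. arXiv:2210.05660, 2022.
- Q. Han. Thompson sampling: Precise arm-pull dynamics and adaptive inference. arXiv:2601.21131, 2026.
- T. Jin, P. Xu, J. Shi, X. Xiao and Q. Gu. MOTS: Minimax optimal Thompson sampling. *ICML*, 2021.
- S. Kakade. *On the Sample Complexity of Reinforcement Learning*. PhD thesis, University College London, 2003.
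- J. Liu, Y. Li, R. Wang and L. F. Yang. Uniform last-iterate guarantee for bandits and reinforcement learning. arXiv:2402.12711, 2024.
- N. Sukenik and N. Merlis. Expected sample complexity in multi-armed bandits. arXiv:2610.09929, 2026.
- W. R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*, 25, 1933.
- M. Woodroofe. *Nonlinear Renewal Theory in Sequential Analysis*. SIAM, 1982.

---

# Supplementary Materials

## A Prerequisites

### A.1 Useful Facts

**Fact 1 (Gaussian tail).** Let $\bar\Phi(x)=\Pr(\mathcal N(0,1)>x)$. For $x\ge0$,
$$
\bar\Phi(x)\le e^{-x^2/2},\qquad c\le(1+x)e^{x^2/2}\bar\Phi(x)\le C,\qquad x\le-\tfrac{d}{dx}\ln\bar\Phi(x)\le x+1 .
$$
In particular, $1/\bar\Phi(x)\le Ce^{2x^2/3}$ for all real $x$.

For $L\ge2$, define $z(L)\ge0$ by $\bar\Phi(z(L))=1/L$, and let $h(L)=z(L)^2/2$. Fact 1 gives
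$$
e^{h(L)}\le L,\qquad (1+z(L))e^{h(L)}\le CL.\tag{3}
$$
Moreover, for $\Lambda\ge1$,
$$
2h(\Lambda L)-2h(L)\ge\ln\Lambda-C,\qquad 2h(L)\ge\ln L-C.\tag{4}
$$
To see this, put $x=h(\Lambda L)-h(L)$. Then $z(\Lambda L)\le z(L)+\sqrt{2x}$, so Fact 1 gives $\Lambda\le C(1+\sqrt{2x})e^x\le Ce^{2x}$. The second inequality follows from the first because $h(2)=0$.

**Fact 2 (Hoeffding's lemma and maximal inequality).** Fix an arm $a$ and let $S_n=\sum_{i\le n}(X_{a,i}-\mu_a)$. For real $\lambda$, $k>0$ and $x\ge0$,
$$
\mathbb E e^{\lambda S_n}\le e^{n\lambda^2/8},\qquad \Pr\Big(\max_{n\le k}|S_n|>x\Big)\le2e^{-2x^2/k}.
$$

We write
$$\xi_n=\sqrt{n+1}\,(\hat\mu_{a,n}-\mu_a)=\frac{S_n-\mu_a}{\sqrt{n+1}}.$$
Fact 2 gives $\Pr(|\xi_n|>1+x)\le2e^{-2x^2}$, and hence $\mathbb Ee^{4\xi_n^2/3}\le C$.

### A.2 The Table Model

Draw the whole reward table $(X_{a,i})$ in advance. Define
$$
Q_{a,n}(y)=\bar\Phi\big(\sqrt{n+1}\,(y-\hat\mu_{a,n})\big),\qquad G_t(y)=\prod_a\big(1-Q_{a,n_t(a)}(y)\big).
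$$
Given $\mathcal F_{t-1}$, the probability that $\theta_t(a)>y$ is $Q_{a,n_t(a)}(y)$, and the probability that all samples are at most $y$ is $G_t(y)$. Arm $a$ is pulled whenever its sample is the only one above $y$. As in Agrawal and Goyal (2017), this gives
$$
G_t(y)\le\pi_t(a)\,\frac{1-Q_{a,n_t(a)}(y)}{Q_{a,n_t(a)}(y)}.\tag{5}
$$

The Gaussian noise of round $t$ is independent of the table and the past. Therefore $\mathbb E[W\pi_t(a)]=\mathbb E[W\mathbf 1\{A_t=a\}]$ for every $W\ge0$ determined by $\mathcal F_{t-1}$ and the entire table. Arm $a$ is pulled at most once at each value of $n_t(a)$. So for any nonnegative functions $g_0,g_1,\dots$ of the table,
$$
\mathbb E\sum_t\pi_t(a)g_{n_t(a)}\le\mathbb E\sum_{n\ge0}g_n,\qquad
\mathbb E\sum_tG_t(y)g_{n_t(a)}\le\mathbb E\sum_{n\ge0}g_n\frac{1-Q_{a,n}(y)}{Q_{a,n}(y)},\tag{6}
$$
where the second inequality uses (5).

The next lemma collects estimates of a standard kind. Part (c) is essentially contained in the proof of (1) by Sukenik and Merlis (2026).

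**Lemma 1.** *For every arm $a$, $d>0$ and $r\in(0,1)$:*

- *(a) $\sum_{n\ge0}\Pr\big(Q_{a,n}(\mu_a+d)>r\big)\le C\ln(e/r)/d^2$.*
- *(b) $\mathbb E[1/Q_{a,n}(\mu_a+d)]\le Ce^{4d^2(n+1)/3}$ for all $n\ge0$.*
- *(c) $\mathbb E\sum_tG_t(\mu^*-d)\le C/d^2$.*

*Proof.* Let $k=n+1$, and let $\zeta$ be an independent standard normal variable. By Fact 2, $\zeta+S_n/\sqrt k$ is sub-Gaussian with variance proxy $5/4$.

(a) We have $\mathbb EQ_{a,n}(\mu_a+d)=\Pr(\zeta+\xi_n>d\sqrt k)\le e^{-2d^2k/5}$. By Markov's inequality, the sum is at most
$$\int_0^\infty\min\{1,r^{-1}e^{-2d^2x/5}\}\,dx=\frac{5\ln(e/r)}{2d^2}.$$

(b) Fact 1 gives $1/\bar\Phi(d\sqrt k-\xi_n)\le Ce^{4(d^2k+\xi_n^2)/3}$. Take expectations.

(c) Consider arm $1$, and write $Q=Q_{1,n}(\mu^*-d)\ge\bar\Phi(|\xi_n|)$. Then $\mathbb EQ^{-2}\le C\,\mathbb Ee^{4\xi_n^2/3}\le C$. Also,
$$\mathbb E(1-Q)^2\le\mathbb E(1-Q)\le\Pr(\zeta+S_n/\sqrt k\le1-d\sqrt k)\le Ce^{-d^2k/5}.$$
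By Cauchy–Schwarz, $\mathbb E[(1-Q)/Q]\le Ce^{-d^2k/10}$. Sum over $k\ge1$ and apply (6). ∎

## B Upper Bound – Omitted Proofs

### B.1 A Random Walk for Each Arm

Fix a suboptimal arm $a$, write $\Delta=\Delta_a$, and define
$$
U_n=\frac{\Delta^2(n+1)}2-\Delta(S_n-\mu_a),\qquad \rho(x)=\min\{n\ge0:U_n\ge x\}.
$$
The increments of $U_n$ are i.i.d. and bounded, with mean $\Delta^2/2$. Since $\Delta+\mu_a\le1$, they are at most $1$, and $U_0\in(0,1]$. In particular, $\rho(x)=0$ for $x\le0$.

With $k=n+1$, put $Z_n(v)=(\Delta+v)\sqrt k-\xi_n$, so that $Q_{a,n}(\mu^*+v)=\bar\Phi(Z_n(v))$. Direct expansion gives
$$
Z_n(v)=\frac{U_n+\Delta vk}{\Delta\sqrt k}+\frac{\Delta\sqrt k}2,\qquad
\frac{Z_n(v)^2}2=U_n+\Delta vk+\frac{(v\sqrt k-\xi_n)^2}2.\tag{7}
$$

**Lemma 2.**

- *(a) For $x\ge0$, $\big|\mathbb E\rho(x)-2x/\Delta^2\big|\le2/\Delta^2$.*
- *(b) For real $x,v$ and integer $j\ge0$, conditionally on the walk up to $\rho(x)$, the event $U_{\rho(x)+j}-U_{\rho(x)}\le v$ has probability at most $e^{v-3\Delta^2j/8}$. Moreover, $\mathbb E(\rho(x)-\rho(x-1))^2\le C/\Delta^4$.*
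- *(c) For $x\ge0$, $\mathbb E\sum_{n<\rho(x)}e^{U_n}\le2e^{x+1}/\Delta^2$.*

*Proof.* By Fact 2, $\mathbb Ee^{-(U_{n+1}-U_n)}\le e^{-3\Delta^2/8}$. The strong Markov property and Markov's inequality give the first claim of (b). Taking $v=1$ yields $\Pr(\rho(x)-\rho(x-1)>j)\le e^{1-3\Delta^2j/8}$, which gives the second. In particular, every $\rho(x)$ has finite mean.

For $x\ge0$ we have $U_{\rho(x)}\in[x,x+1]$. Part (a) follows from Wald's identity, $\frac{\Delta^2}2\mathbb E\rho(x)=\mathbb EU_{\rho(x)}-U_0$.

For (c), Jensen's inequality gives $\mathbb E[e^{U_{n+1}}-e^{U_n}\mid U_0,\dots,U_n]\ge\frac{\Delta^2}2e^{U_n}$. Summing over $n<\rho(x)\wedge N$ yields $\frac{\Delta^2}2\mathbb E\sum_{n<\rho(x)\wedge N}e^{U_n}\le e^{x+1}$. Let $N\to\infty$. ∎

After the walk passes $h(L)$, the arm's selection probability has little excess over $1/L$.

**Lemma 3.** *Let $L\ge2$, $h=h(L)$ and $\rho=\rho(h)$. Then*
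$$
\mathbb E\sum_t\mathbf 1\{n_t(a)\ge\rho\}\Big(\pi_t(a)-\frac1L\Big)_+\le\frac C{\Delta^2}.
$$

*Proof.* Set $\delta=\Delta/(4(1+h))$, $y=\mu^*-\delta$ and $y_0=\mu^*-\Delta/4\le y$. Call an index $n\ge\rho$ *regular* if $U_n\ge h+\Delta\delta(n+1)$, and *irregular* otherwise.

**Irregular indices.** Recall that $U_\rho\ge h$ and $\delta\le\Delta/4$. If $\rho+j$ is irregular, then
$$U_{\rho+j}-U_\rho\le\Delta\delta(\rho+1)+\Delta^2j/4.$$
By Lemma 2(b), this has conditional probability at most $\min\{1,e^{\Delta\delta(\rho+1)-\Delta^2j/8}\}$. Summing over $j\ge0$, the expected number of irregular indices is at most
$$1+\frac8{\Delta^2}\big(1+\Delta\delta\,\mathbb E[\rho+1]\big)\le\frac{17}{\Delta^2},$$
where we used $\mathbb E[\rho+1]\le(2h+3)/\Delta^2$ from Lemma 2(a). By (6), the rounds in which $n_t(a)$ is irregular contribute at most $17/\Delta^2$.

**Regular indices.** If $n$ is regular and $k=n+1$, the first identity in (7) gives
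$$
Z_n(-\delta)\ge\frac h{\Delta\sqrt k}+\frac{\Delta\sqrt k}2\ge\sqrt{2h},\qquad
Z_n(-\Delta/4)\ge\frac h{\Delta\sqrt k}+\frac{\Delta\sqrt k}4\ge\sqrt h .
$$
Hence $Q_{a,n}(y)\le1/L$ and $Q_{a,n}(y_0)\le e^{-h/2}$.

Suppose $n_t(a)=n$. Split the event $A_t=a$ according to whether $\theta_t(a)$ is above $y$, in $(y_0,y]$, or at most $y_0$. In the second case all other samples are at most $y$. In the third case all samples are at most $y_0$. Since $Q_{a,n}(y_0)-Q_{a,n}(y)\le Q_{a,n}(y_0)(1-Q_{a,n}(y))$, independence of the samples gives
$$
\pi_t(a)\le\frac1L+e^{-h/2}G_t(y)+G_t(y_0).
$$
By Lemma 1(c), these rounds contribute at most $Ce^{-h/2}(1+h)^2/\Delta^2+C/\Delta^2\le C/\Delta^2$. ∎

### B.2 A Common Stopping Time

For $\eta>0$ and $T\ge1$, define
$$
\sigma(\eta,T)=\min\Big\{t:\sum_{s<t}G_s(\mu^*+\eta)\ge T\Big\}.
$$
Writing $\sigma=\sigma(\eta,T)$, the event $\{t<\sigma\}$ belongs to $\mathcal F_{t-1}$, and $\sum_{t<\sigma}G_t(\mu^*+\eta)\le T+1$.

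**Lemma 4.** *For every $m\in\{1,\dots,K\}$,*
$$
\mathbb E\,\#\Big\{t<\sigma:\sum_{a>m}\pi_t(a)\le\frac14\Big\}\le C\Big(T+\sum_{a\le m}\frac{\ln(ea)}{(\Delta_a+\eta)^2}\Big).
$$
*For $m=K$ the left side is $\mathbb E\sigma-1$, so $\sigma$ has finite mean.*

*Proof.* Let $y=\mu^*+\eta$. For any $r>0$,
$$
\Pr(A_t=a,\ \theta_t(a)>y\mid\mathcal F_{t-1})\le r+\pi_t(a)\mathbf 1\{Q_{a,n_t(a)}(y)>r\},\tag{8}
$$
because the left side is at most both $\pi_t(a)$ and $Q_{a,n_t(a)}(y)$.

Apply (8) with $r_a=1/(8a^2)$, noting that $\sum_ar_a\le1/4$. Every round counted in the lemma has $\sum_{a\le m}\pi_t(a)\ge3/4$, and therefore satisfies
$$
\frac12\le G_t(y)+\sum_{a\le m}\pi_t(a)\mathbf 1\{Q_{a,n_t(a)}(y)>r_a\}.
$$
Sum over these rounds. The first term contributes at most $T+1$. Bound the others by (6) and Lemma 1(a), with $d=\Delta_a+\eta$. ∎

By time $\sigma$, each arm has nearly reached its first passage count.

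**Lemma 5.** *In the notation of B.1, suppose $L=T\Delta^2\ge2$, and let $h=h(L)$. Then*
$$
\mathbb E\big(\rho(h)-n_\sigma(a)\big)_+\le\frac C{\Delta^2}\Big(1+h\min\Big\{1,\frac\eta\Delta\Big\}\Big).
$$

*Proof.* If $h\le1$ or $\eta>\Delta$, the claim follows from Lemma 2(a). So assume $h>1$ and $\kappa=\eta/\Delta\le1$, and let $y=\mu^*+\eta$. We first show that for all integers $j\ge0$,
$$
p_j:=\Pr\big(n_\sigma(a)<\rho(h-j)\big)\le Ce^{32\kappa h-j/512}.\tag{9}
$$
For $j>h$ we have $p_j=0$, so fix $j\le h$.

**A good event.** Let $k_0=h/(16\Delta^2)$ and $k_1=8h/\Delta^2$. Define the event
$$
E_j=\{\rho(h)\le k_1\}\cap\Big\{\max_{n\le k_1}|S_n|\le\sqrt{jk_0/8}\Big\},
$$
which depends only on the table. Lemma 2(b) gives $\Pr(\rho(h)>k_1)\le e^{h-3\Delta^2\lfloor k_1\rfloor/8}\le e^{1-2h}$. Together with Fact 2, this yields $\Pr(E_j^c)\le Ce^{-j/512}$.

If $n_\sigma(a)<\rho(h-j)$, then $\sum_tG_t(y)\mathbf 1\{n_t(a)<\rho(h-j)\}\ge T$. By Markov's inequality and (6),
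$$
p_j\le\Pr(E_j^c)+\frac1T\,\mathbb E\Big[\mathbf 1_{E_j}\sum_{n<\rho(h-j)}\frac1{Q_{a,n}(y)}\Big].\tag{10}
$$

**Indices with $n+1<k_0$.** Apply Lemma 1(b) with $d=\Delta+\eta\le2\Delta$. These indices contribute at most $Ck_0e^{h/3}\le Ce^{h/2}/\Delta^2$ to the expectation in (10). By (3), $T\ge e^h/\Delta^2$, so this is at most $CTe^{-h/2}\le CTe^{-j/2}$.

**The remaining indices.** On $E_j$, they satisfy $k_0\le k=n+1\le k_1$ and $\xi_n^2\le2+j/4$. The second identity in (7) gives
$$
\frac{Z_n(\eta)^2}2\le U_n+\Delta\eta k+\eta^2k+\xi_n^2\le U_n+\beta,\qquad\text{where }\beta=16\kappa h+2+j/4 .
$$
Since $U_n<h$, it follows that $|Z_n(\eta)|\le z(L)+\sqrt{2\beta}$. By Fact 1 and (3),
$$
\frac1{Q_{a,n}(y)}\le C(1+z(L))(1+\sqrt{2\beta})\,e^{U_n+\beta}\le CL\,e^{U_n-h+2\beta}.
$$
By Lemma 2(c), these indices contribute at most $CLe^{2\beta-j}/\Delta^2\le CTe^{32\kappa h-j/2}$. Substituting both contributions into (10) proves (9).

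**Summing over levels.** Every integer $n$ with $n_\sigma(a)\le n<\rho(h)$ lies in an interval $[\rho(h-j-1),\rho(h-j))$. Hence
$$
(\rho(h)-n_\sigma(a))_+\le\sum_{j\ge0}\big(\rho(h-j)-\rho(h-j-1)\big)\mathbf 1\{n_\sigma(a)<\rho(h-j)\}.
$$
By Cauchy–Schwarz and Lemma 2(b), the expectation is at most $C\Delta^{-2}\sum_j\sqrt{p_j}$. Finally, (9) and $p_j\le1$ give $\sum_j\sqrt{p_j}\le C(1+\kappa h)$. ∎

### B.3 Proof of Theorem 1

We combine the lemmas in a form that also serves the lower bound. Fix any $m\in\{1,\dots,K-1\}$ with $\Delta_{m+1}>0$, and put $\ell=\ln(em)$. For $T\ge2/\Delta_{m+1}^2$, define
$$
\eta_T=\sqrt{m\ell/T},\qquad\sigma_T=\sigma(\eta_T,T),\qquad D_t=\sum_{a>m}\Delta_a\pi_t(a).
$$
For $a>m$, let $\rho_a(T)$ be the time $\rho(h(T\Delta_a^2))$ for the walk of arm $a$.

**Lemma 6.**

- *(a) $\mathbb E\sigma_T\le C(T+H_{\log})$.*
- *(b) For $a>m$, $\ \mathbb E(\rho_a(T)-n_{\sigma_T}(a))_+\le C\Delta_a^{-2}\big(1+\ell\min\{1,\eta_T/\Delta_a\}\big)$.*
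- *(c) $\mathbb E\sum_{t\ge\sigma_T}(D_t-H_1/T)_+\le C\big(H_1+\ell\min\{H_1,\eta_TH_2\}\big)$.*

*Proof.* (a) Apply Lemma 4 with all $K$ arms. The first $m$ summands total at most $m\ell/\eta_T^2=T$, and the others total at most $CH_{\log}$.

(b) Let $x=\Delta_a/\eta_T$. By (3), $h(T\Delta_a^2)\le\ln(m\ell x^2)\le2\ell+2(\ln x)_+$. Since $(\ln x)_+\min\{1,1/x\}\le1$, the claim follows from Lemma 5.

(c) We have $D_t-H_1/T=\sum_{a>m}\Delta_a\big(\pi_t(a)-1/(T\Delta_a^2)\big)$. Its positive part is at most
$$
\sum_{a>m}\Delta_a\Big[\mathbf 1\{n_t(a)\ge\rho_a(T)\}\Big(\pi_t(a)-\frac1{T\Delta_a^2}\Big)_++\mathbf 1\{n_t(a)<\rho_a(T)\}\,\pi_t(a)\Big].
$$
Sum over $t\ge\sigma_T$ and take expectations. Lemma 3 bounds the first term in brackets by $C/\Delta_a^2$. The second becomes the expected number of pulls of $a$ in rounds $t\ge\sigma_T$ with $n_t(a)<\rho_a(T)$, which is bounded by (b). ∎

*Proof of Theorem 1.* The case $m=K$ is immediate. Otherwise, take any $T\ge4H_1/\epsilon$. Then $T\Delta_{m+1}^2\ge4\Delta_{m+1}/\epsilon>2$, so Lemma 6 applies.

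Since $\Delta_{\pi_t}\le\epsilon/2+D_t$, every round with $\Delta_{\pi_t}>\epsilon$ has $D_t-H_1/T>\epsilon/4$. Thus
$$N_\epsilon\le\sigma_T+\frac4\epsilon\sum_{t\ge\sigma_T}\Big(D_t-\frac{H_1}T\Big)_+,$$
and Lemma 6 gives
$$
\mathbb E[N_\epsilon]\le C\Big(T+H_{\log}+\frac\ell\epsilon\min\{H_1,\eta_TH_2\}\Big).
$$
Choosing $T=4H_1/\epsilon$ gives the bound $C(H_{\log}+\ell H_1/\epsilon)$.

Alternatively, choose $T=4H_1/\epsilon+R$ with $R=\ell m^{1/3}(H_2/\epsilon)^{2/3}$. Then $\ell\eta_TH_2/\epsilon\le\ell\sqrt{m\ell/R}\,H_2/\epsilon=R$, which gives the bound $C(H_1/\epsilon+H_{\log}+R)$.

Take the smaller of the two bounds and substitute $\ell=1+\ln m$. ∎

## C Lower Bounds – Omitted Proofs

### C.1 Proof of Theorem 2

We keep the notation of B.3 and set $T_0=2m\ell^3H_2$. The constant $c_0\le1/4$ is chosen at the end.

**Pull counts at the stopping times.** For $a>m$, the ordering of the gaps gives $H_2\Delta_a^2\ge a-m$. Hence
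$$T_0\Delta_a^2\ge2m(a-m)\ge a\ge2.\tag{11}$$
So Lemma 6 applies for every $T\ge T_0$. For such $T$ we also have $\ell\eta_T\le H_2^{-1/2}\le\Delta_{m+1}$. Lemma 2(a) and Lemma 6(b),(c) therefore give
$$
\mathbb E\,n_{\sigma_T}(a)\ge\frac{2h(T\Delta_a^2)-C}{\Delta_a^2},\qquad
\mathbb E\sum_{t\ge\sigma_T}\Big(D_t-\frac{H_1}T\Big)_+\le CH_1.\tag{12}
$$
If in addition $T\ge H_{\log}$, then $\mathbb E\sigma_T\le CT$. Counting separately the first $\rho_a(T)$ pulls and the later ones, Lemmas 2(a) and 3 give
$$
\mathbb E\,n_{\sigma_T}(a)\le\mathbb E\rho_a(T)+\frac C{\Delta_a^2}+\frac{\mathbb E\sigma_T}{T\Delta_a^2}\le\frac{2h(T\Delta_a^2)+C}{\Delta_a^2}.\tag{13}
$$

**The term $H_{\log}$.** By (12), (4) and (11),
$$
\mathbb E\sigma_{T_0}-1\ge\sum_{a>m}\mathbb E\,n_{\sigma_{T_0}}(a)\ge H_{\log}-CH_2 .
$$
A round with $\Delta_{\pi_t}\le\epsilon$ has $\sum_{a>m}\pi_t(a)\le\epsilon/\Delta_{m+1}\le1/4$. By Lemma 4, the expected number of such rounds before $\sigma_{T_0}$ is at most $C(T_0+m\ell/\eta_{T_0}^2)\le CT_0$. All other rounds before $\sigma_{T_0}$ count toward $N_\epsilon$. Since $H_2\le T_0$, there is a universal $C_1\ge1$ with
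$$
\mathbb E[N_\epsilon]\ge H_{\log}-C_1T_0.\tag{14}
$$

**The term $H_1/\epsilon$.** Let $\Lambda\ge1$ and $T=H_1/(\Lambda\epsilon)$, and suppose for now that $T\ge\max\{T_0,H_{\log}\}$. The constants $C$ in this step do not depend on $\Lambda$.

We have $\sigma_T\le\sigma_{\Lambda T}$, because $\eta_{\Lambda T}\le\eta_T$ and each $G_t$ is nondecreasing. By (12) at scale $\Lambda T$, (13) at scale $T$, and (4),
$$
\mathbb E\sum_{\sigma_T\le t<\sigma_{\Lambda T}}D_t=\sum_{a>m}\Delta_a\,\mathbb E\big[n_{\sigma_{\Lambda T}}(a)-n_{\sigma_T}(a)\big]\ge(\ln\Lambda-C)H_1 .
$$
On the other hand, $D_t\le\Delta_{\pi_t}$ implies
$$
D_t\le\epsilon+\frac{H_1}T\mathbf 1\{\Delta_{\pi_t}>\epsilon\}+\Big(D_t-\frac{H_1}T\Big)_+ .
$$
Sum this over the same rounds and take expectations. The first term contributes at most $\epsilon\,\mathbb E\sigma_{\Lambda T}\le C\epsilon\Lambda T=CH_1$. The last contributes at most $CH_1$ by (12). Therefore
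$$\frac{H_1}T\,\mathbb E[N_\epsilon]\ge(\ln\Lambda-C)H_1.$$
Fix a universal $\Lambda$ for which $\ln\Lambda-C\ge1$. We have shown that
$$
T\ge\max\{T_0,H_{\log}\}\quad\Longrightarrow\quad\mathbb E[N_\epsilon]\ge T.\tag{15}
$$

**Combining the two.** Set $c_0=1/(4\Lambda C_1)$. Since $H_1\ge\Delta_{m+1}H_2$, the assumption on $\epsilon$ gives
$$T\ge\frac{m\ell^3H_2}{\Lambda c_0}=2C_1T_0.$$
If $H_{\log}\le T$, then (15) applies. Otherwise $H_{\log}>2C_1T_0$, and (14) gives $\mathbb E[N_\epsilon]\ge H_{\log}/2$. In both cases,
$$\mathbb E[N_\epsilon]\ge\frac12\max\Big\{\frac{H_1}{\Lambda\epsilon},H_{\log}\Big\}.\qquad∎$$

### C.2 Proof of Proposition 1

Here $K=m+1$, $H_1=H_2=1$ and $H_{\log}=\ln(m+1)$. Let $u=\ln m$. The upper bound follows from Theorem 1, because $1/\epsilon\le um^{1/3}\epsilon^{-2/3}$ in the stated range.

For the lower bound, fix an integer $b$ with $m\ln^4u\le b\le mu^3$, and put
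$$\eta=(m/b)^{1/3},\qquad T=\lceil\eta u\rceil\,b.$$
Below, $o(\cdot)$ refers to $m\to\infty$, uniformly in $b$ and in the round indices. We have $\eta u\ge1$ and $\eta\ln u=o(1)$, so
$$T=\Theta(\eta ub)=\Theta(mu/\eta^2),\qquad T\ln(u)/u=o(b).$$

Fix $t\in\{T,T+b,\dots,2T-b\}$, and call the rounds $t+1,\dots,t+b$ a *block*. We show that, in expectation, at least half of the block has policy gap $\Omega(1/b)$. For $s\le2T$, define
$$
\tau=\sqrt{\frac{2mu}t},\qquad \tau_s=\sqrt{\frac{2m(u-3\ln u)}{\max\{s,T/4\}}}.
$$
All these numbers are $\Theta(\eta)=o(1)$.

**The largest sample in round $s$ exceeds $1+\tau_s$.** For an optimal arm $a$ and $k=n+1$,
$$Q_{a,n}(1+\tau_s)=\bar\Phi\big(\tau_s\sqrt k+1/\sqrt k\big)\ge\bar\Phi\big(\sqrt{\tau_s^2k+2}\big).$$
The map $x\mapsto\bar\Phi(\sqrt x)$ is convex and decreasing. The average of $n_s(a)+1$ over the optimal arms is at most $1+s/m$. Jensen's inequality and Fact 1 give, for large $m$,
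$$\sum_{a\le m}Q_{a,n_s(a)}(1+\tau_s)\ge m\,\bar\Phi\big(\sqrt{2u-6\ln u+3}\big)\ge u^2.$$
Consequently, on every history,
$$G_s(1+\tau_s)\le e^{-u^2}.\tag{16}$$

**Within the block, the largest sample is usually below $1+\tau$.** Let $y=1+\tau$ and $r=1/(mu)$. An optimal arm has $Q_{a,n}(y)\le e^{-\tau^2(n+1)/2}$. It therefore has $Q_{a,n}(y)>r$ for at most $2\ln(mu)/\tau^2=\frac tm(1+\frac{\ln u}u)$ values of $n$. For arm $K$ there are at most $2\ln(mu)$ such values. Summing (8) over all arms and using (6),
$$
\sum_{s\le t+b}\mathbb E[1-G_s(y)]\le t\Big(1+\frac{\ln u}u\Big)+2\ln(mu)+2TKr=t+o(b).
$$
For $s\le t(1-3\ln(u)/u)$ we have $\tau_s\ge\tau$. By (16), these rounds alone contribute at least $t-o(b)$ to the left side. The block therefore contributes $o(b)$. In particular, the expected number of its rounds with $G_s(y)<1/2$ is $o(b)$.

**The suboptimal arm has not been pulled too often.** Let $\gamma>0$ be a small universal constant, chosen below. Let $k^*$ be the least positive integer with $\bar\Phi((1+\tau)\sqrt{k^*})\le\gamma/b$. Since $\ln b=(1+o(1))u$, we have $k^*=(2+o(1))u$. The minimality of $k^*$ and the derivative bound in Fact 1 give
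$$
\bar\Phi\big((1+\tau)\sqrt{k^*}\big)\ge c\gamma/b.\tag{17}
$$

On $[T/4,2T]$, the function $x\mapsto\sqrt{2mu/x}$ decreases at rate $\Theta(\eta/T)=\Theta(1/(ub))$. Replacing $u$ by $u-3\ln u$ changes its value by $O(\eta\ln(u)/u)=o(1/u)$. Also, $t-\max\{s,T/4\}\ge\frac34(t-s)$ for $s\le t$. It follows that, for all $s\le t+b$,
$$
\tau_s\ge\tau-\frac Cu+\frac{c\,(t-s)_+}{ub}.
$$
By Fact 1, the derivative of $x\mapsto-\ln\bar\Phi((1+x)\sqrt{k^*})$ is $\Theta(u)$ for $|x|\le1/2$. Using (16), every round $s\le t+b$ with $n_s(K)+1=k^*$ thus satisfies
$$
\pi_s(K)\le\bar\Phi\big((1+\tau_s)\sqrt{k^*}\big)+e^{-u^2}\le\frac{C\gamma}b\,e^{-c(t-s)_+/b}+e^{-u^2}.
$$
Here $c$ and $C$ do not depend on $\gamma$, provided $m$ is large enough given $\gamma$. Summing over $s\le t+b$, the probability that arm $K$ is pulled in such a round is at most $C\gamma+o(1)$. Choose $\gamma$ so that this is at most $1/4$ for large $m$. Then, with probability at least $3/4$, we have $n_s(K)+1\le k^*$ throughout the block.

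**Conclusion.** On this event, (5) and (17) show that every round of the block with $G_s(y)\ge1/2$ satisfies
$$\Delta_{\pi_s}=\pi_s(K)\ge G_s(y)\,Q_{K,n_s(K)}(y)>c_1/b$$
for a universal $c_1\in(0,1]$. The expected number of such rounds is at least $3b/4-o(b)\ge b/2$. Summing over the $T/b$ disjoint blocks,
$$
\mathbb E[N_{c_1/b}]\ge T/2\ge\tfrac12\,u\,m^{1/3}b^{2/3}.
$$
For $\epsilon$ in the stated range, take $b=\lfloor c_1/\epsilon\rfloor$. For large $m$ this lies in $[m\ln^4u,\,mu^3]$. Since $c_1/b\ge\epsilon$, we have $N_\epsilon\ge N_{c_1/b}$, and the lower bound follows. ∎
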